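\documentclass[a4paper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{innerassumption}{Assumption}
\newenvironment{assumption}[1]
  {\renewcommand\theinnerassumption{#1}\innerassumption}
  {\endinnerassumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sk}{\mathcal{A}}
\newcommand{\tv}[1]{\|#1\|_{TV}}
\newcommand{\mmd}[1]{\|#1\|_{\Lambda}}

\title{A Short Proof of Information Preservation\\ for Random Fourier Sketches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A large dataset can be summarized by a \emph{sketch}, made of a few random samples of its
empirical characteristic function. Keriven, Bourrier, Gribonval and P\'erez proved that fitting a
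compact model to this sketch recovers the distribution of the data in Maximum Mean Discrepancy, up
to modeling error, sampling error and a prescribed tolerance. Their argument establishes a
restricted isometry property by covering a normalized secant set.

We give a one-page proof that needs neither of these two objects. It rests on a deviation inequality
that holds for every finite signed measure and has an error proportional to the total variation
norm. The assumption that links the model to the kernel is used only once, to absorb this error in
a final deterministic step. The inequalities of Markov and McDiarmid are the only results quoted.
The theorem is obtained in full, with a smaller sketch size and a smaller error bound.

\medskip\noindent
\emph{Keywords:} Compressive Learning, Sketching, Random Fourier Features, Instance Optimality
\end{abstract}

\section{Introduction}

When a training collection is too large to be stored or read many times, one may replace it by a
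short vector of empirical averages and learn from this vector alone. Keriven, Bourrier, Gribonval
and P\'erez \cite{KBGP} do so with the values of the empirical characteristic function at $m$ random
frequencies. They then search a model $\Sigma$, typically a set of Gaussian Mixture Models (GMMs),
for the distribution that best reproduces these values. Their main theorem
\cite[Theorem~3]{KBGP} shows that an exact solution of this problem is close to the distribution of
the data, for a sketch size governed by the covering numbers of $\Sigma$. The purpose of the present
paper is to prove this theorem more simply.

\subsection{From restricted isometries to a single inequality}

Three seminorms of a signed measure $\nu$ appear in the problem: the norm $\|\sk\nu\|_2$ of its
sketch, the kernel seminorm $\mmd{\nu}$ in which the error is measured, and the total variation norm
$\tv{\nu}$, which dominates the other two. The usual strategy is to bound the \emph{ratio}
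$\|\sk\nu\|_2/\mmd{\nu}$ from below, a statement known as a Lower Restricted Isometry Property
(LRIP). With Fourier sampling this ratio does not concentrate equally well for all measures. One must
therefore select suitable differences of elements of the model, normalize them, and cover the
resulting \emph{normalized secant set}.

We bound a \emph{difference} instead. For any fixed $\nu$ and any $c>0$,
\begin{equation}\label{eq:key}
\mmd{\nu}\le\|\sk\nu\|_2+c\,\tv{\nu}
\qquad\text{with probability at least } 1-e^{-mc^2}.
\end{equation}
Since \eqref{eq:key} asks nothing of $\nu$, it applies to $\nu=P^*-Q$, where $P^*$ is the
distribution of the data and $Q$ is any point of a net of $\Sigma$. Since its three seminorms are
$1$-Lipschitz for the total variation norm, it passes from the net to the whole model by the
triangle inequality. Finally, where $\tv{\nu}\le A\mmd{\nu}$, the choice $c=1/(2A)$ lets the
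left-hand side absorb the last term.

\subsection{Related works}

The proof in \cite[Appendix~B]{KBGP} combines the covering method of Baraniuk \emph{et al.}\
\cite{BDDW} with the link between the LRIP and instance optimal decoding \cite{CDD,BDPPG}. The
normalized secant set remains central in the later theory of compressive learning \cite{GBKT,BG}.
The most concise form of this argument that we know is that of Keriven and Gribonval
\cite[Theorem~2, Propositions~1 and~2]{KG}. There, pointwise concentration and finite covering
numbers for a secant set are hypotheses, so the corresponding estimates of \cite{KBGP} must still be
supplied to reach the theorem considered here. Their Proposition~2 treats distant pairs by covering
the model with a ball removed, at a scale that is quadratic in the radius of the ball, as in
\cite{KBGP}.

Covering the model itself, at the price of an additive slack, is the approach of Bora \emph{et al.}\
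\cite[Lemma~4.1]{BJPD} to compressive sensing with generative models. They use Gaussian matrices, for
which the ratio above concentrates at the same rate for every vector. For random Fourier features,
additive bounds on the squared kernel distance of a fixed pair of distributions are given in
\cite{SS}. Their error term does not shrink with the distance between the two distributions, so it
cannot be absorbed as in \eqref{eq:key}.

Our probabilistic ingredients are classical. Inequality \eqref{eq:key} is Okamoto's bound for the
square root of a binomial proportion \cite{Okamoto}, written for variables in $[0,1]$. The sampling
error is controlled, as in \cite{KBGP}, by a lemma of Rahimi and Recht \cite[Lemma~4]{RR}. We prove
both. The comparison of the decoder with the best element of the model is also standard
\cite{CDD,BDPPG}. What we contribute is the way these facts are assembled.

\subsection{Contributions and outline}

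Notations are fixed in Section~\ref{sec:framework}. The rest of the paper contains the following.
\begin{itemize}
\item In Section~\ref{sec:main} we state Theorem~\ref{thm:main}, which contains
\cite[Theorem~3]{KBGP}. The model is covered at radius $\eta/5$ instead of $\eta^2/24$, where $\eta$
is the tolerance. The constant $12$ in the sketch size and the constant $5$ in the error bound both
become $4$.
\item In Section~\ref{sec:gmm} we record what the same argument gives under compactness alone, which
is the setting of the guarantee for GMMs in \cite{KBGP}.
\item The complete proof occupies Appendices~\ref{app:prelim} and~\ref{app:proof}.
Table~\ref{tab:compare} compares it with the original one.
\end{itemize}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|p{3.1cm}|p{7cm}|p{4.2cm}|}
\hline
 & Proof in \cite{KBGP} & Present proof\\ \hline
Set to be covered & A restricted normalized secant set & The model $\Sigma$\\ \hline
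Its covering numbers & A lemma on subsets, a lemma on Lipschitz images, and a Lipschitz estimate for
the normalization & Given in the statement\\ \hline
Concentration in the frequencies & Bernstein's inequality, after range and variance bounds derived
from the domination assumption & Markov's inequality, for an arbitrary measure\\ \hline
Passage to the decoder & An LRIP on the model, then a general recovery theorem & A direct bound on
$P^*-\bar P$\\ \hline
Sampling error & Lemma of \cite{RR}, quoted & Same lemma, proved\\ \hline
\end{tabular}
\caption{The steps of the two proofs. Both use one union bound over a net.}
\label{tab:compare}
\end{table}

\section{The sketching framework}\label{sec:framework}

Let $\nu$ be a finite signed measure on $\R^d$. Its total variation norm is $\tv{\nu}=|\nu|(\R^d)$ and
its characteristic function is $\psi_\nu(\omega)=\int e^{-\mathsf{i}\omega^Tx}\,d\nu(x)$. Given a
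probability distribution $\Lambda$ on $\R^d$ and frequencies $\omega_1,\dots,\omega_m$ drawn i.i.d.\
from $\Lambda$, define
\[
\sk\nu=\frac{1}{\sqrt m}\big[\psi_\nu(\omega_j)\big]_{j=1}^m\in\mathbb{C}^m,
\qquad
\mmd{\nu}=\Big(\int|\psi_\nu(\omega)|^2\,d\Lambda(\omega)\Big)^{1/2}.
\]
For two probability distributions, $\mmd{P-Q}$ is the Maximum Mean Discrepancy (MMD), written
$\gamma_\Lambda(P,Q)$ in \cite{KBGP}. Both $\nu\mapsto\|\sk\nu\|_2$ and $\nu\mapsto\mmd{\nu}$ are
seminorms. Since $|\psi_\nu|\le\tv{\nu}$ everywhere, they satisfy
\begin{equation}\label{eq:dom}
\|\sk\nu\|_2\le\tv{\nu},\qquad \mmd{\nu}\le\tv{\nu}.
\end{equation}

The data $x_1,\dots,x_n$ are drawn i.i.d.\ from an arbitrary probability distribution $P^*$ on $\R^d$,
independently of the frequencies. Their \emph{empirical sketch} is
$\hat z=\frac1n\sum_{i=1}^n\sk\delta_{x_i}$. A \emph{model} is a nonempty set $\Sigma$ of probability
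distributions on $\R^d$. An \emph{$\epsilon$-net} of $\Sigma$ is a subset of $\Sigma$ that has a point
at total variation distance at most $\epsilon$ from each element of $\Sigma$, and the \emph{covering
number} $N(\epsilon)$ is the least cardinality of such a net.

Throughout, we fix a failure probability $0<\rho<1$ and denote the modeling and sampling errors by
\[
D=\inf_{P\in\Sigma}\tv{P^*-P},
\qquad
r_n=\frac{1+\sqrt{2\log(2/\rho)}}{\sqrt n}.
\]

\section{Information preservation guarantees}

\subsection{Robustness of the ideal decoder}\label{sec:main}

We work under the two assumptions of \cite{KBGP}. The second one involves constants $\eta>0$ and
$A\ge1$.

\begin{assumption}{$\mathbf{A_1}$}[Compactness]\label{as:compact}
In the topology of $\tv{\cdot}$, the set $\Sigma$ is compact.
\end{assumption}

\begin{assumption}{$\mathbf{A_2}$}[Domination]\label{as:dom}
Whenever $P,Q\in\Sigma$ and $\mmd{P-Q}\ge\eta$, one has $\tv{P-Q}\le A\mmd{P-Q}$.
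\end{assumption}

\paragraph{The decoder.} The estimate of $P^*$ is any
\begin{equation}\label{eq:decoder}
\bar P\in\operatorname*{argmin}_{P\in\Sigma}\|\hat z-\sk P\|_2 .
\end{equation}
Under Assumption~\ref{as:compact} the covering numbers are finite, and the minimum is attained
because the cost is continuous by \eqref{eq:dom}. The bounds below hold for all minimizers on a
single event, so ties may be broken in any way.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:compact} and~\ref{as:dom} hold with $\eta>0$ and $A\ge1$, and let
\begin{equation}\label{eq:m}
m\ge4A^2\log\Big(\frac2\rho\,N\big(\tfrac{\eta}{5}\big)\Big).
\end{equation}
With probability at least $1-\rho$ over the data and the frequencies,
\begin{equation}\label{eq:main}
\mmd{P^*-\bar P}\le4D+4r_n+\eta .
\end{equation}
\end{theorem}

Theorem~3 of \cite{KBGP} makes the same assumptions, with $\eta\le1$ and
$m\ge12A^2\log\big(\frac2\rho N(\eta^2/24)\big)$, and concludes that
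$\mmd{P^*-\bar P}\le5D+4r_n+\eta$ with the same probability. Since $\eta^2/24\le\eta/5$ and $N$ is
nonincreasing, it follows at once from Theorem~\ref{thm:main}.

All the randomness is handled by the next statement, in which Assumption~\ref{as:dom} plays no part.
Theorem~\ref{thm:main} results from it by absorbing the total variation term.

\begin{proposition}\label{prop:basic}
Let Assumption~\ref{as:compact} hold, let $c,\epsilon>0$, and let
$m\ge c^{-2}\log\big(2N(\epsilon)/\rho\big)$. With probability at least $1-\rho$,
\begin{equation}\label{eq:basic}
\mmd{P^*-\bar P}\le D+2r_n+c\,\tv{P^*-\bar P}+(2+c)\epsilon .
\end{equation}
\end{proposition}

Both results are proved in Appendix~\ref{app:proof}.

\paragraph{Limitations.} As in \cite[Theorem~3]{KBGP}, the distribution $P^*$ is fixed before the
frequencies are drawn, the tolerance $\eta$ is positive, and the modeling error is measured in total
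variation. We do not treat the auxiliary ``Theorem~3~bis'' of that paper, whose hypotheses bear
directly on the secant set.

\subsection{Application to compact models and GMMs}\label{sec:gmm}

When no good constant $A$ is known, one may simply use $\tv{P^*-\bar P}\le2$ in \eqref{eq:basic}. For
$0<\eta\le1$, the choices $c=\eta/4$ and $\epsilon=\eta/5$ give $2c+(2+c)\epsilon\le\eta$, which proves
the following.

\begin{corollary}\label{cor:compact}
Let Assumption~\ref{as:compact} hold, let $0<\eta\le1$, and let
$m\ge16\eta^{-2}\log\big(2N(\eta/5)/\rho\big)$. For any frequency distribution $\Lambda$, with
probability at least $1-\rho$,
\[
\mmd{P^*-\bar P}\le D+2r_n+\eta .
\]
\end{corollary}

The guarantee for GMMs in \cite[Corollary~3]{KBGP} is obtained by taking $A=2/\eta$. It thus rests on
the condition $m\ge48\eta^{-2}\log\big(2N(\eta^2/24)/\rho\big)$ and gives the error $5D+4r_n+\eta$.
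Corollary~\ref{cor:compact} improves both.

\section{Conclusion and outlooks}

The information preservation theorem for random Fourier sketches follows from one deviation
inequality, applied on a net of the model. Keeping the total variation norm as an explicit error
term removes the need to normalize, and postpones the domination assumption to the last lines of
the proof.

\paragraph{Outlooks.} The proof uses nothing about complex exponentials except their modulus, so it
applies to other random features bounded by one. A single net cannot, however, resolve arbitrarily
small scales. Guarantees with $\eta=0$ call for local information on the model, such as that provided
by the secant sets of \cite{GBKT,BG}.

\appendix
\numberwithin{equation}{section}

\section{Preliminary results}\label{app:prelim}

\subsection{Drawing the frequencies}

We first prove \eqref{eq:key}, our version of Okamoto's inequality \cite{Okamoto}.

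\begin{lemma}\label{lem:freq}
For every finite signed measure $\nu$ and every $c>0$,
\[
\PP\big(\mmd{\nu}>\|\sk\nu\|_2+c\,\tv{\nu}\big)\le e^{-mc^2}.
\]
\end{lemma}

\begin{proof}
The event is empty if $\nu=0$, so by homogeneity let $\tv{\nu}=1$. Put $a=\mmd{\nu}$ and $b=a-c$. The
event reads $\|\sk\nu\|_2<b$, so we may assume $b>0$. The variables $Y_j=|\psi_\nu(\omega_j)|^2$ are
i.i.d., lie in $[0,1]$ and have mean $a^2$. With $\lambda=c/b$,
\[
e^{-\lambda Y_j}\le\frac{1}{1+\lambda Y_j}\le1-\frac{\lambda Y_j}{1+\lambda}=1-\frac ca\,Y_j ,
\]
hence $\E e^{-\lambda Y_j}\le1-ca\le e^{-ca}$. By Markov's inequality,
\[
\PP\Big(\sum_{j=1}^mY_j<mb^2\Big)\le e^{\lambda mb^2}\,\E e^{-\lambda\sum_jY_j}
\le e^{mcb-mca}=e^{-mc^2}.\qedhere
\]
\end{proof}

\subsection{Drawing the data}

McDiarmid's inequality \cite{McD} states the following. If $F$ is a real function of $n$ independent
random variables, and changing any one of them changes $F$ by at most $L$, then
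$\PP(F>\E F+t)\le\exp\big(-2t^2/(nL^2)\big)$ for all $t>0$. We apply it as in \cite[Lemma~4]{RR}.

\begin{lemma}\label{lem:data}
With probability at least $1-\rho/2$, we have $\|\hat z-\sk P^*\|_2\le r_n$.
\end{lemma}

\begin{proof}
Condition on the frequencies and let $F=\|\hat z-\sk P^*\|_2$. The $\sk\delta_{x_i}$ are i.i.d.\ unit
vectors with mean $\sk P^*$. Therefore $(\E F)^2\le\E F^2=(1-\|\sk P^*\|_2^2)/n\le1/n$, and changing
one $x_i$ changes $F$ by at most $2/n$. McDiarmid's inequality gives
$\PP(F>1/\sqrt n+t)\le e^{-nt^2/2}$. Take $t=\sqrt{2\log(2/\rho)/n}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

By compactness, there is $P_0\in\Sigma$ with $\tv{P^*-P_0}=D$.

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
Fix an $\epsilon$-net of $\Sigma$ with $N(\epsilon)$ points, and apply Lemma~\ref{lem:freq} to $P^*-Q$
for each point $Q$ of the net. Since $N(\epsilon)e^{-mc^2}\le\rho/2$, Lemma~\ref{lem:data} and a union
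bound show that, with probability at least $1-\rho$, we have $\|\hat z-\sk P^*\|_2\le r_n$ and
\begin{equation}\label{eq:net}
\mmd{P^*-Q}\le\|\sk(P^*-Q)\|_2+c\,\tv{P^*-Q}\qquad\text{for all $Q$ in the net.}
\end{equation}
On this event, choose $Q$ in the net with $\tv{\bar P-Q}\le\epsilon$. By \eqref{eq:dom}, replacing $Q$
by $\bar P$ changes each of the three seminorms in \eqref{eq:net} by at most $\epsilon$, so
\[
\mmd{P^*-\bar P}\le\|\sk(P^*-\bar P)\|_2+c\,\tv{P^*-\bar P}+(2+c)\epsilon .
\]
It remains to note that, by \eqref{eq:decoder} and \eqref{eq:dom},
\[
\|\sk(P^*-\bar P)\|_2\le r_n+\|\hat z-\sk\bar P\|_2\le r_n+\|\hat z-\sk P_0\|_2\le2r_n+D.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $c=1/(2A)\le1/2$ and $\epsilon=\eta/5$, so that $(2+c)\epsilon\le\eta/2$. By \eqref{eq:m},
inequality \eqref{eq:basic} holds with probability at least $1-\rho$. On this event, let
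$g=\mmd{P^*-\bar P}$. If $g\le D+\eta$, then \eqref{eq:main} holds. Otherwise \eqref{eq:dom} gives
\[
\eta<g-D\le\mmd{P_0-\bar P}\le g+D,
\]
and Assumption~\ref{as:dom}, applied to $P_0$ and $\bar P$, yields
\[
\tv{P^*-\bar P}\le D+A(g+D)\le A(g+2D).
\]
Inequality \eqref{eq:basic} now gives $g\le D+2r_n+\frac12(g+2D)+\frac\eta2$, that is,
$g\le4D+4r_n+\eta$.
\end{proof}

\end{document}
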